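# Non-local means and optimal weights on images of inhomogeneous smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the Optimal Weights Filter of Jin, Grama, Kervrann and Liu can be improved when the regularity of the image varies from place to place. We consider Non-Local means filters that give full weight to all patches within the noise level and whose weights decrease regularly beyond it. The bandwidth may be any function of the patch distances. Under explicit restrictions on the patch and window sizes, we find the best risk exponent of such filters on $L_p$-Hölder classes of order $\beta\le1$, for $2/(\beta+1)\le p<2$.

For images of bounded variation with $n$ pixels, the worst-case risk is at least of order $n^{-2/5}$, whereas the minimax exponent is $1/2$. A block implementation of the optimal weights with a recalibrated distance attains $n^{-2/5}$ up to logarithms. With a constant bandwidth the best exponent is $3/8$. It is also $3/8$ for the published calibration, when the patch kernel is rectangular and the patches are at least comparable in size to the search window.

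**Keywords:** image denoising, image patches, adaptive bandwidth, bounded variation, lower bounds.

## 1 Introduction

Patch-based filters are among the standard tools for removing white Gaussian noise. The observation model is
$$v(x)=f(x)+\varepsilon(x),\qquad x\in\Omega, \tag{1}$$
where $\Omega$ is a grid of $n=N^2$ pixels, $f:\Omega\to[0,1]$ is unknown, and the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$ fixed and known.

The Non-Local means (NL-means) filter [2, 3] averages the pixels whose patches resemble the current patch. Its results depend strongly on a bandwidth, and a local choice of this parameter helps in practice [8]. Building on [4], Jin, Grama, Kervrann and Liu [1] derived both the kernel and a local bandwidth from a bias-variance functional. Their Optimal Weights Filter (OWF) gains about 0.7 dB over the best constant bandwidth in experiments. They proved that its oracle version has the optimal rate $n^{-\beta/(\beta+1)}$ on Hölder images, and left images with sharp edges for further study.

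The existing theory does not explain this gain. On Hölder classes a fixed bandwidth is already rate-optimal [7], and so is a linear filter. For edges, Maleki, Narayan and Baraniuk [5] and Arias-Castro, Salmon and Willett [6] obtained the rate $n^{-1/2}$ up to logarithms, again with a fixed bandwidth. A corresponding lower bound for a semi-oracle filter is proved in [5]. Both works assume a jump bounded away from zero, and in that setting NL-means matches wavelet thresholding up to logarithms.

The classical test of spatial adaptation is different: smoothness is measured in $L_p$ with $p<2$, so that strong and weak features can coexist. Linear methods are then suboptimal, while wavelet thresholding and kernel estimators with a local spatial bandwidth keep the minimax exponent [9, 10]. The main example in imaging is bounded variation, where total variation denoising attains the minimax rate $n^{-1/2}$ up to logarithms [11, 12]. To our knowledge, the rate of NL-means on these classes has not been determined.

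We determine it for the family of filters defined in Section 2.3, which includes OWF, under the size restrictions stated in Section 3. For bounded variation there are three conclusions.

1. No patch kernel and no bandwidth rule in the family does better than $n^{-2/5}$. With patches of bounded size the limit is $n^{-1/3}$.
2. The optimal weights of [1], in block form and with a recalibrated distance, attain the exponent $2/5$.
3. A constant bandwidth attains the exponent $3/8$ and no more. A local bandwidth can therefore gain a power of $n$.

All results concern filters computed from one noisy image, with overlapping patches and without sample splitting.

Section 2 defines the images and the filters. Section 3 states and discusses the results. The proofs are collected in Appendix A.

**Notations.** Lengths are measured in pixels. To avoid border effects the image is extended periodically, so $\Omega=(\mathbb Z/N\mathbb Z)^2$. For $u\in\mathbb Z^2$, $|u|$ is the supremum norm, and $B_t=\{u:|u|\le t\}$. The search window and the patch have integer radii $1\le h,r<N/2$, and sizes $M=|B_h|$ and $m=|B_r|$. The Euclidean norm of a vector is $\|\cdot\|$, and $[t]_+=\max(t,0)$. The positive constants $c,C$ may change from line to line. They depend only on $\sigma$ and on the parameters $\beta,p,L,\Gamma$ below, as does the meaning of "$N$ large".

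## 2 Statistical framework and patch-based filters

### 2.1 Image classes

Let $0<\beta\le1$, $2/(\beta+1)\le p\le2$ and $L>0$. Denote by $\mathcal F$ the set of images $f:\Omega\to[0,1]$ such that
$$\frac1n\sum_{x\in\Omega}|f(x+u)-f(x)|^p\le L^p\Big(\frac{|u|}N\Big)^{\beta p},\qquad u\in\mathbb Z^2. \tag{2}$$
This is the Hölder condition of [1], imposed in $L_p$ mean instead of at every pixel. For $\beta=p=1$ it says, up to a factor 2, that the discrete total variation of $f$ is at most $LN$. The worst-case risk of an estimator is
$$R_n(\widehat f)=\sup_{f\in\mathcal F}\frac1n\sum_{x\in\Omega}\mathbb E\big(\widehat f(x)-f(x)\big)^2 .$$

### 2.2 Optimal weights

A *patch kernel* is any probability vector $K$ on $B_r$. It is *rectangular* if $K\equiv1/m$. The squared distance between the patches at $z$ and $z+u$ is
$$D_z(u)=\sum_{\tau\in B_r}K(\tau)\big(v(z+u+\tau)-v(z+\tau)\big)^2,\qquad u\in B_h.$$
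We write $d_z^2(u)$ for the same expression with $f$ in place of $v$.

Let $\phi\ge0$ be a function on $B_h$ with $\phi(0)=0$. By [1, Theorem 2.1], the probability vector minimizing
$$\mathcal J_\phi(w)=\Big(\sum_uw(u)\phi(u)\Big)^2+\sigma^2\|w\|^2$$
is
$$w(u)=\frac1Z\Big[1-\frac{\phi(u)}a\Big]_+,\qquad\text{where}\quad\sum_u\phi(u)[a-\phi(u)]_+=\sigma^2 \tag{3}$$
and $Z$ is the normalizing sum. If $\phi\equiv0$ we take $a=\infty$. Otherwise (3) gives $\sum w\phi=\sigma^2/(aZ)$ and $\|w\|^2=(1-\sum w\phi/a)/Z$. In both cases,
$$\min_w\mathcal J_\phi(w)=\sigma^2/Z. \tag{4}$$
OWF applies (3) at each pixel $z$ with
$$\phi_z(u)=\big[\sqrt{D_z(u)}-\sqrt2\,\sigma\big]_+ . \tag{5}$$

### 2.3 Admissible filters

Fix $\Gamma\ge1$. The parameters $h,r,K$ and an offset $y_0\ge2\sigma^2$ are non-random, but may depend on $N$, $\sigma$ and $\mathcal F$. We consider weights
$$w_z(u)=\frac1{Z_z}\,G_z\big([D_z(u)-y_0]_+\big),\qquad u\in B_h, \tag{6}$$
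where $Z_z$ is the normalizing sum. The profile $G_z:[0,\infty)\to[0,1]$ is non-increasing and locally absolutely continuous on $(0,\infty)$, with
$$G_z(0)=1,\qquad t\,|G_z'(t)|\le\Gamma\quad\text{for almost every }t>0.$$
Subject to this, the whole profile may depend in any measurable way on $z$ and on $(D_z(u))_{u\in B_h}$.

An *admissible filter* is an estimator
$$\widehat f(x)=\frac1{|V(x)|}\sum_{z\in V(x)}\ \sum_{u\in B_h}w_z(u)\,v(x+u) \tag{7}$$
of one of two types:

- *pointwise*: $V(x)=\{x\}$, and $K$ is arbitrary;
- *block*: $V(x)=x+B_r$, and $K$ is rectangular. This is the uniform aggregation of patch estimates described in [2] and [1, Section 4.3].

The weights of OWF have the form (6). So do the weights $\exp(-[D-2\sigma^2]_+/a)$ of [3] and hard thresholding at $y_0$, as in [5]. One can take $\Gamma=1$ in these examples.

We say that the filter has a *constant bandwidth* if $G_z=G$ is non-random and, for some $t_*\ge0$,
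$$G(t_*)\ge\tfrac12,\qquad G(t)\le n^{-2}\quad\text{for }t>t_*\ln^2n. \tag{8}$$
For $N$ large this covers hard thresholding, and the triangular and exponential weights with any fixed $a$.

### 2.4 A recalibrated block filter

Put
$$\rho=160\,\sigma^2\|K\|\ln n .$$
The numerical constant has not been optimized. The following algorithm uses the approximation (23) of [1], which was set aside there in favour of (5), together with the margin $\rho$.

> **Algorithm: block optimal weights**
>
> *Parameters:* $h=r$, and $K$ rectangular.
>
> 1. For each $z\in\Omega$, compute $\phi_z(u)=[D_z(u)-2\sigma^2-\rho]_+^{1/2}$ for $u\in B_h$.
> 2. Compute the bandwidth and the weights $w_z$ from (3).
> 3. Return (7) with $V(x)=x+B_r$.

This filter is admissible, with $y_0=2\sigma^2+\rho$ and $G_z(t)=[1-\sqrt t/a]_+$.

## 3 Properties of the filters

### 3.1 Main results

Define
$$\gamma=\frac{2\beta p}{2\beta p+p+2},\qquad \gamma_1=\frac{\beta p\,(4-p)}{2(\beta p+4-p)},\qquad\gamma_0=\min(\gamma,\gamma_1).$$
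For $p=2$ all three equal $\beta/(\beta+1)$. For $p<2$ we have $\gamma<\beta/(\beta+1)\le1/2$. The lower bounds use the size condition
$$r\le N^{2\gamma},\qquad h\ge\tfrac1{10}\min(r,N^\gamma). \tag{9}$$
For $p<2$ and $N$ large, it includes all the sizes considered in [1, Theorem 3.3].

**Theorem 3.1.** *Let $p<2$. For $N$ large, every admissible filter satisfying (9) has*
$$R_n(\widehat f)\ge c\,n^{-\gamma}\max\Big(1,\frac{N^\gamma}r\Big)^{\frac{2-p}{\beta p+2}} .$$
*When $r\le N^\gamma$, no condition on $h$ is needed.*

Proof: see Appendix A.2. ∎

The exponent $\gamma$ is attained by the optimal weights.

**Theorem 3.2.** *Let $p\le2$. For $N$ large, the filter of Section 2.4 with $h=r=\lceil N^\gamma\rceil$ has*
$$R_n(\widehat f)\le C\,n^{-\gamma}\ln^2n .$$

Proof: see Appendix A.3. ∎

The next result measures what is lost by keeping the bandwidth constant.

**Theorem 3.3.** *Let $p<2$ and let $N$ be large. Every admissible filter with a constant bandwidth, satisfying (9) and $r\le\sqrt N$, has*
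$$R_n(\widehat f)\ge c\,n^{-\gamma_0}/\ln^3n .$$
*Conversely, take $h=r=\lceil N^{\gamma_0}\rceil$ and $\phi_z$ as in (5). For a suitable non-random $a$, the block filter with weights proportional to $[1-\phi_z/a]_+$ has $R_n(\widehat f)\le Cn^{-\gamma_0}\ln^3n$.*

Proof: see Appendix A.4. ∎

Finally, the recalibration in Section 2.4 cannot be omitted.

**Theorem 3.4.** *Let $\beta=p=1$, let $K$ be rectangular and let $N$ be large. Consider OWF, defined by (3) and (5), in pointwise or block form. If (9) holds, $r\le\sqrt N$ and $h\le10r$, then*
$$R_n(\widehat f)\ge c\,n^{-3/8}/\ln^2n.$$
*The block form with $h=r=\lceil N^{3/8}\rceil$ has $R_n(\widehat f)\le Cn^{-3/8}\ln^3n$.*

Proof: see Appendix A.5. ∎

### 3.2 Discussion

Under (9), Theorems 3.1 and 3.2 show that admissible filters keep the exponent $\beta/(\beta+1)$ of [1] down to $p=2$, and lose it as soon as $p<2$. Within the range of Theorem 3.3, a local bandwidth improves the exponent exactly when $\gamma_1<\gamma$, that is, when
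$$p<\min\Big(2,\frac4{2\beta+1}\Big).$$
For bounded variation, $\gamma=2/5$ and $\gamma_0=3/8$.

Theorem 3.1 also supports the large patches found useful in [1]: the exponent $\gamma$ requires $r\ge N^{\gamma-o(1)}$. For bounded variation and bounded $r$, the lower bound is $n^{-1/3}$, the rate of a box filter on an image with an edge [5].

Each lower bound has its own test image.

- In Theorem 3.1 it consists of faint bumps that are hidden by the fluctuations of the patch distances, for every patch kernel. The role of these fluctuations was recognized in [5, 6].
- In Theorem 3.3, a large bandwidth erases faint bumps, while a small one leaves a sparse texture unfiltered. The latter is the rare patch effect [8].
- In Theorem 3.4, the function (5) is quadratic in small patch differences. The bandwidth (3) is then too large to preserve small objects of full contrast.

The main difficulty is that the weights depend on the noise they average. A bandwidth rule might use this dependence to cancel the bias. Lemma A.3 excludes this for all admissible rules at once, using Kane's bound [13] on the noise sensitivity of quadratic threshold functions.

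## 4 Conclusion

Within the family (6)–(7) and the stated ranges of sizes, the optimal weights of [1] give the best possible exponent once the distance is recalibrated and the patches are aggregated. For bounded variation this raises the exponent from $3/8$ to $2/5$. No further choice of profile, bandwidth or patch kernel in the family closes the gap to $1/2$.

Our lower bounds do not cover weights that decrease below the level $2\sigma^2$, data-driven patch or window shapes, or iterated filters. We have not determined the logarithmic factors, nor whether a pointwise filter attains $\gamma$. The results are asymptotic, and no numerical gain at usual image sizes is claimed.

## A Proofs of the main results

Throughout, $b=\beta p\le2$ and $N$ is large. In particular $8r\le N$. We use the identities
$$\gamma\,(b+1+p/2)=b,\qquad\gamma_1(b+4-p)=b\,(2-p/2), \tag{10}$$
and the bounds $\max K\le\|K\|$ and $\|K\|\ge1/(3r)$.

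### A.1 Preliminary results

Fix $x\in\Omega$ and $u\in B_h\setminus\{0\}$. For $\tau\in B_{2r}$ put
$$\zeta(\tau)=\varepsilon(x+u+\tau)-\varepsilon(x+\tau),\qquad\Delta(\tau)=f(x+u+\tau)-f(x+\tau).$$
Choose a coordinate with $u_i\ne0$, and split $B_{2r}$ into two *classes* according to the parity of $\lfloor\tau_i/u_i\rfloor$. Within a class the pairs $\{x+\tau,x+u+\tau\}$ are disjoint. Hence the $\zeta(\tau)$ of one class are independent $\mathcal N(0,2\sigma^2)$ variables.

**Lemma A.1.** *With probability at least $1-6n^{-3}$, for all $z\in\Omega$ and $u\in B_h\setminus\{0\}$,*
$$|D_z(u)-2\sigma^2-d_z^2(u)|\le\tfrac12d_z^2(u)+\rho. \tag{11}$$

*Proof.* Take $x=z$ and $t=5\ln n$. The quantity to be bounded is $\sum K(\zeta^2-2\sigma^2)+2\sum K\Delta\zeta$.

For independent standard Gaussian $\xi_i$ and $a_i\ge0$, [14, Lemma 1] gives $|\sum a_i(\xi_i^2-1)|\le2\|a\|\sqrt t+2t\max a_i$ with probability at least $1-2e^{-t}$. Applied to both classes, this bounds the first sum by $16\sigma^2\|K\|t$.

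The second term is Gaussian with variance at most $16\sigma^2\|K\|d^2$, where $d=d_z(u)$. With probability at least $1-2e^{-t}$, its modulus is at most $d\sqrt{32\sigma^2\|K\|t}\le d^2/2+16\sigma^2\|K\|t$. A union bound over at most $n^2$ pairs $(z,u)$ ends the proof. ∎

**Lemma A.2.** *Every admissible filter has $R_n(\widehat f)\ge\sigma^2/(2h+4r+1)^2$.*

*Proof.* The value $\widehat f(x)$ uses only the pixels of $x+B_{h+2r}$. Let $\bar v$ be their mean. The weights do not change when a constant is added to $v$, so $\widehat f(x)-\bar v$ is a function of $v-\bar v$ on this set. It is therefore independent of $\bar v$, and $\operatorname{Var}\widehat f(x)\ge\operatorname{Var}\bar v$. ∎

### A.2 Proof of Theorem 3.1

We first bound the noise term from one side.

**Lemma A.3.** *For an admissible filter, an image $f:\Omega\to[0,1]$, $x\in\Omega$ and $z\in V(x)$, let*
$$X_z=\sum_{u\in B_h}G_z\big([D_z(u)-y_0]_+\big)\,\varepsilon(x+u).$$
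*Then $\mathbb E\big(\mathbf 1_{\{v(x)\le0\}}[X_z]_+\big)\le CM^{2/3}\ln^3n$.*

*Proof.* Take $x=0$. After translating $K$, we may write
$$D(u):=D_z(u)=\sum_\tau K(\tau)\big(v(u+\tau)-v(\tau)\big)^2,$$
with $K$ supported on at most $m$ points of $B_{2r}$. For non-random $y>0$, let $Y(y)=\sum_u\mathbf 1_{\{D(u)\le y\}}\varepsilon(u)$. Steps 1–3 prove that
$$\mathbb E\big(\mathbf 1_{\{v(0)\le0\}}[Y(y)]_+\big)\le CM^{2/3}\ln^2n. \tag{12}$$
The term $u=0$ contributes at most $\sigma$, and is omitted in these steps.

*Step 1: removing one term of the distance.* Let $k_1\ge k_2\ge\cdots$ be the values of $K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance matrix of $(\sqrt{K(\tau)}\,\zeta(\tau))_\tau$. Both sequences are completed by zeros. Up to an additive constant, $D(u)$ has the law of $\sum\lambda_i(\xi_i+\nu_i)^2$, with independent standard Gaussian $\xi_i$ and non-random $\nu_i$.

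Among the positions of the $2i-1$ largest values of $K$, at least $i$ lie in one class. The corresponding submatrix is diagonal, so $\lambda_i\ge2\sigma^2k_{2i-1}$ by interlacing.

Put $\kappa^2=\sum_{i\ge7}k_i^2$. The sum of $\lambda_i^2$ over any residue class of $i$ modulo 4 is at least
$$\sum_{j\ge1}\lambda_{4j}^2\ge4\sigma^4\sum_{j\ge1}k_{8j-1}^2\ge\sigma^4\kappa^2/2.$$
Therefore
$$|\mathbb Ee^{\mathrm itD(u)}|\le\prod_i(1+4t^2\lambda_i^2)^{-1/4}\le(1+2\sigma^4\kappa^2t^2)^{-1}.$$
If $\kappa>0$, the density of $D(u)$ is thus at most $C/\kappa$.

Let $D'(u)$ be $D(u)$ without its term $\tau=u$, and put $F_u=\mathbf 1_{\{D'(u)\le y\}}\varepsilon(u)$. Outside an event of probability $n^{-5}$ we have $\max|\varepsilon|\le C\sqrt{\ln n}$, and the deleted term is at most $CK(u)\ln n$. The two indicators can then differ only if $y<D(u)\le y+CK(u)\ln n$.

Set aside the six shifts at which $K$ is largest. The others satisfy $\sum_uK(u)\le\kappa\sqrt M$. Hence
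$$\mathbb E\Big|Y(y)-\sum_uF_u\Big|\le C\sqrt M\ln^{3/2}n.$$
This also holds if $\kappa=0$, since then $D'(u)=D(u)$ apart from those six shifts.

*Step 2: the conditional means.* Let $E_u$ denote integration over $\varepsilon(u)$ alone, and put $Q_u=I-E_u$. The variable $\varepsilon(u)$ enters $D'(u)$ only through $K(0)(v(u)-v(0))^2$.

As a condition on $\varepsilon(u)$, the inequality $D'(u)\le y$ therefore describes an interval centred at $v(0)-f(u)$, the empty set, or the whole line. If $v(0)\le0$ the centre is non-positive. Then $E_uF_u\le0$, and so $F_u\le Q_uF_u$.

*Step 3: the centred sum.* Let $\eta=M^{-2/3}$ and $\tilde\varepsilon=e^{-\eta}\varepsilon+\sqrt{1-e^{-2\eta}}\,\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Put $TF=\mathbb E(F(\tilde\varepsilon)\mid\varepsilon)$.

By [13, Theorem 1], a polynomial of degree at most two has different signs at $\varepsilon$ and $\tilde\varepsilon$ with probability at most $\frac2\pi\arccos e^{-\eta}\le C\sqrt\eta$. Truncating $\varepsilon(u)$ at $C\sqrt{\ln n}$ gives
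$$\mathbb E|F_u(\varepsilon)-F_u(\tilde\varepsilon)|^j\le C\sqrt\eta\,\ln n,\qquad j=1,2.$$
In particular, $\mathbb E|Q_uF_u-Q_uTF_u|\le C\sqrt\eta\ln n$.

The $Q_u$ are commuting orthogonal projections in $L_2$. As in the second-order Stein formula [16], this allows us to exchange the indices:
$$\mathbb E\Big(\sum_uQ_uTF_u\Big)^2=\sum_{u,u'}\mathbb E\big(Q_{u'}TF_u\cdot Q_uTF_{u'}\big)\le\sum_u\sum_{u'}\mathbb E(Q_{u'}TF_u)^2 .$$
Let $F_{u,k}$ be the Hermite component of $F_u$ of degree $k$. The operator $T$ multiplies it by $e^{-\eta k}$, and a Hermite product of degree $k$ involves at most $k$ variables. The inner sum is therefore at most
$$\sum_kke^{-2\eta k}\,\mathbb EF_{u,k}^2\le\frac1\eta\sum_k(1-e^{-\eta k})\,\mathbb EF_{u,k}^2=\frac{\mathbb E(F_u(\varepsilon)-F_u(\tilde\varepsilon))^2}{2\eta}\le\frac{C\ln n}{\sqrt\eta}.$$
It follows that
$$\mathbb E\Big|\sum_uQ_uF_u\Big|\le C\big(M\eta^{1/2}+M^{1/2}\eta^{-1/4}\big)\ln n\le CM^{2/3}\ln n.$$
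Together with Steps 1 and 2, this proves (12).

*Step 4: random profiles.* Put $t_0=n^{-11}$. Since $\lambda_1\ge2\sigma^2/n$, conditioning on all $\xi_i$ but the first gives
$$\mathbb P(0<D(u)-y_0<t_0)\le C\sqrt{t_0/\lambda_1}\le Cn^{-5}.$$
So, outside an event of probability $Cn^{-4}$, every $[D(u)-y_0]_+$ lies in $\{0\}\cup[t_0,n]$. Then
$$X_z=(1-G_z(t_0))\,Y(y_0)+\int_{t_0}^nY(y_0+t)\,|G_z'(t)|\,dt+G_z(n)\,Y(y_0+n).$$
Whatever the profile, this is at most
$$[Y(y_0)]_++\Gamma\int_{t_0}^n[Y(y_0+t)]_+\frac{dt}t+[Y(y_0+n)]_+ .$$
Now apply (12). The exceptional event contributes $O(1)$, by the Cauchy–Schwarz inequality. ∎

Consequently, a feature is erased when the normalizing sums are large.

**Lemma A.4.** *Let $0\le f\le\mu\mathbf 1_S$ with $S\subset\Omega$ and $\mu\le1$, and let $f(x)=\mu$. Suppose that the number $Z_*$ satisfies*
$$Z_*\ge4\,|S\cap(x+B_h)|,\qquad\mu Z_*\ge M^{2/3}\ln^4n,$$
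*and that the event $\{v(x)\le0,\ \min_{z\in V(x)}Z_z\ge Z_*\}$ has probability at least a constant $c_0>0$. Then, for $N$ large, $\mathbb E(\widehat f(x)-f(x))^2\ge c_0\mu^2/8$.*

*Proof.* On this event,
$$\widehat f(x)\le\frac\mu4+\frac1{Z_*|V(x)|}\sum_{z\in V(x)}[X_z]_+.$$
By Lemma A.3 and Markov's inequality, the probability that $v(x)\le0$ and the last term exceeds $\mu/4$ is at most $C/\ln n$. Hence $\widehat f(x)\le\mu/2$ with probability at least $c_0/2$. ∎

To bound $Z_z$ from below, let $\bar K=K$ for a pointwise filter and $\bar K=m^{-1}\mathbf 1_{B_{2r}}$ for a block filter. Then $\sum\bar K\le4$ and $\|\bar K\|\le2\|K\|$. Put $\delta_x^2(u)=\sum_\tau\bar K(\tau)\Delta(\tau)^2$.

**Lemma A.5.** *There is $c_1\in(0,1)$, depending only on $\sigma$, with the following property. If $\omega\ge0$, $0\le f(x)\le c_1$ and $\delta_x^2(u)\le c_1(\|K\|+\omega)$, then*
$$\mathbb P\Big(v(x)\le0,\ \max_{z\in V(x)}D_z(u)\le2\sigma^2+\omega\Big)\ge c_1 .$$

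*Proof.* The case $u=0$ is immediate, so let $u\ne0$. Write $D_z^0$ for $D_z(u)$ computed from $\varepsilon$ alone. We first show that, for some $c_2\in(0,1)$,
$$\mathbb P\Big(\max_{z\in V(x)}D_z^0\le2\sigma^2-c_2\|K\|\Big)\ge c_2. \tag{13}$$

In the pointwise case, $W=D_x^0-2\sigma^2$ has the law of $\sum\lambda_i(\xi_i^2-1)$. Thus $\mathbb EW=0$, $\mathbb EW^2\ge8\sigma^4\|K\|^2$ and $\mathbb EW^4\le15(\mathbb EW^2)^2$. Hölder's inequality gives $\mathbb E[-W]_+=\frac12\mathbb E|W|\ge c(\mathbb EW^2)^{1/2}$. The Paley–Zygmund inequality then yields (13).

In the block case we use the two-parameter maximal inequality [15]. For an array of independent centred variables, it states that
$$\mathbb E\max_{k,l}\Big(\sum_{i\le k,\,j\le l}W_{ij}\Big)^2\le16\sum_{i,j}\mathbb EW_{ij}^2.$$
A sum over a square is a signed combination of four such sums. Applying this to each class gives $\mathbb E\max_z|D_z^0-2\sigma^2|\le C_2/r$. So $\max_zD_z^0\le2\sigma^2+2C_2/r$ with probability at least $1/2$.

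Now multiply the noise by $t$, where $t^2=r/(r+2C_2/\sigma^2)$. Under the new law $\mathbb P_t$, we have $\max_zD_z^0\le2\sigma^2-c/r$ with probability at least $1/2$. This event involves $k\le2(4r+1)^2$ noise variables, on which
$$\mathbb E(d\mathbb P_t/d\mathbb P)^2=\big(1-(1-t^2)^2\big)^{-k/2}\le C,$$
uniformly in $r$. The Cauchy–Schwarz inequality gives (13).

The event in (13) is invariant under $\varepsilon\mapsto-\varepsilon$. Its intersection with $\{v(x)\le0\}$ therefore has probability at least $c_2/2-c_1/\sigma$. Moreover, expanding the square and using the maximal inequality again in the block case,
$$\mathbb E\max_z|D_z(u)-D_z^0|\le\delta_x^2(u)+C\delta_x(u)\|K\|^{1/2}\le C\sqrt{c_1}\,(\|K\|+\omega).$$
This maximum exceeds $c_2(\|K\|+\omega)$ with probability at most $C\sqrt{c_1}/c_2$. The claim follows for $c_1$ small. ∎

We can now construct the test images.

**Proposition A.6.** *There is $c_*>0$ with the following property. Consider an admissible filter and $\omega\ge0$ such that $G_z([D-y_0]_+)\ge1/2$ whenever $D\le2\sigma^2+\omega$; the value $\omega=0$ always qualifies. Let $\mu,q\in(0,c_*]$ and an integer $1\le s\le c_*h$ satisfy*
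$$\mu^pq\le c_*(s/N)^b,\qquad\mu^2\min(1,\,q+s\|K\|)\le c_*(\|K\|+\omega), \tag{14}$$
$$25s^2\le qn,\qquad\mu s^{2/3}\ge\ln^5n. \tag{15}$$
*Then, for $N$ large, $R_n(\widehat f)\ge c\mu^2q$.*

*Proof.* Cover at least half of $\Omega$ by disjoint translates of $B_{2s}$, called tiles. Keep each tile independently with probability $q$, and let $S$ be the union of the kept tiles. On a kept tile with centre $x_0$, put
$$f(x_0+u)=\mu\min(1,\,2-|u|/s),$$
and put $f=0$ outside $S$. Then $f=\mu$ on the core $x_0+B_s$, which is at least a quarter of the tile.

The difference $|f(x+u)-f(x)|$ is at most $\mu\min(1,|u|/s)\le\mu(|u|/s)^\beta$. It vanishes outside a set of $2|S|$ pixels. By (14), $f\in\mathcal F$ whenever $|S|\le64qn$, provided $128c_*\le L^p$.

Call a pixel $x$ in a kept core *good* if
$$|S\cap(x+B_h)|\le\frac{c_1M}{32},\qquad\frac1M\sum_u\delta_x^2(u)\le\frac{c_1}2(\|K\|+\omega).$$
Condition on the tile of $x$ being kept. The first quantity has mean at most $qM+25s^2$. For the second, use
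$$\Delta(\tau)^2\le\mu^2\min\big(1,\ \mathbf 1_S(x+\tau)+\mathbf 1_S(x+u+\tau)\big).$$
By the Cauchy–Schwarz inequality, any set of at most $25s^2$ points has $\bar K$-mass at most $10s\|K\|$. So the mean of $\delta_x^2(u)$ is at most $\mu^2\min(4,\,8q+20s\|K\|)$. For $c_*$ small, Markov's inequality shows that $x$ is good with conditional probability at least $1/2$.

The expected number of good pixels is thus at least $qn/16$. Also $\mathbb E|S|^2\le(qn)^2+25s^2qn\le2(qn)^2$, so $\mathbb E\big(|S|\mathbf 1_{\{|S|>64qn\}}\big)\le qn/32$. Hence some realization has $|S|\le64qn$ and at least $qn/32$ good pixels. Fix it.

Let $x$ be good. Lemma A.5 applies to at least half of the shifts $u$. Let $U\le M$ be the number of shifts with $\max_{z\in V(x)}D_z(u)\le2\sigma^2+\omega$. Then $\mathbb E(U\mathbf 1_{\{v(x)\le0\}})\ge c_1M/2$, and so
$$\mathbb P\big(v(x)\le0,\ U\ge c_1M/4\big)\ge c_1/4.$$
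Since $Z_z\ge U/2$ and $M\ge s^2$, condition (15) allows us to apply Lemma A.4 with $Z_*=c_1M/8$. Summing over the good pixels proves the proposition. ∎

**Proof of Theorem 3.1.** Put $H=N^\gamma$. Then $N^b=H^{b+1+p/2}$ and $H^4=o(n)$. Let $c'$ be a constant that is small compared with $c_*$.

Suppose first that $r\le H$. Define $H_r\in[r,H]$ by $H_r^{b+2}=N^br^{1-p/2}$. The claimed bound is $cH_r^{-2}$, and it follows from Lemma A.2 if $h\le H_r$. If $h>H_r$, apply Proposition A.6 with
$$\omega=0,\qquad s=\lfloor c_*H_r\rfloor,\qquad\mu^2=c'/r,\qquad q=c'r/H_r^2 .$$
Condition (14) holds because $\mu^pq=(c')^{1+p/2}(H_r/N)^b$ and $\mu^2\le3c'\|K\|$. Condition (15) holds because $qn\ge c'n/H^2$, $\mu s^{2/3}\ge cH_r^{1/6}$ and $H_r\ge N^{b/(b+2)}$. We obtain $R_n\ge cH_r^{-2}$.

Suppose now that $r>H$. By (9), $h\ge H/10$ and $\|K\|\ge1/(3H^2)$. Take
$$\omega=0,\qquad s=\lfloor c_*H/10\rfloor,\qquad\mu^2=q=c'/H.$$
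Then $\mu^pq=(c')^{1+p/2}(H/N)^b$, $\mu^2q\le3(c')^2\|K\|$ and $\mu^2s\le c'$. This gives (14), and (15) holds as before. Hence $R_n\ge cH^{-2}=cn^{-\gamma}$. ∎

### A.3 Proof of Theorem 3.2

In this subsection $K$ is rectangular and $h=r\le\lceil\sqrt N\rceil$.

**Lemma A.7.** *For $f\in\mathcal F$ there are numbers $\alpha_z\ge0$ such that $\frac1n\sum_z\alpha_z\le CN^{-b}\ln n$ and, for all $u\in B_r$,*
$$d_z^2(u)\le\alpha_z|u|^b,\qquad d_z^2(u)\le A_z:=r^{2\beta}\alpha_z^{2/p}.$$

*Proof.* Choose $J$ with $4r<2^J\le8r$, and let $e_1,e_2$ be the coordinate vectors. Put
$$S_j=\sum_{i=1,2}\ \sum_{x\in z+B_{8r}}|f(x+2^je_i)-f(x)|^p,\qquad\Sigma_z=\sum_{0\le j<J}2^{-jb}S_j .$$
We take $\alpha_z=C\Sigma_z/m$ with $C$ large. The bound on its mean follows from (2).

Expand the coordinates of $u$ in base 2. Minkowski's inequality gives
$$\Big(\sum_{x\in z+B_r}|f(x+u)-f(x)|^p\Big)^{1/p}\le2\sum_{2^j\le|u|}S_j^{1/p}\le C|u|^\beta\Sigma_z^{1/p}.$$
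Since $t^2\le t^p$ on $[0,1]$, the first bound on $d_z^2(u)$ follows.

For the second, take a square $Q$ of side $2^J$ with $z+B_{2r}\subset Q\subset z+B_{8r}$. Let $P_j$ average over its dyadic subsquares of side $2^j$, and put $g_j=P_jf-P_{j+1}f$. Comparing the means of adjacent subsquares gives $\sum_Q|g_j|^p\le CS_j$. The function $g_j$ is constant on squares of $4^j$ pixels and $p\le2$, so
$$\sum_Qg_j^2\le4^{j(1-2/p)}\Big(\sum_Q|g_j|^p\Big)^{2/p}\le C\,4^{j(\beta+1-2/p)}(2^{-jb}S_j)^{2/p}.$$
The $g_j$ are orthogonal and $\beta+1-2/p\ge0$. Hence $\sum_Q(f-P_Jf)^2\le Cr^{2(\beta+1-2/p)}\Sigma_z^{2/p}$. Finally, $d_z^2(u)\le\frac4m\sum_Q(f-P_Jf)^2$. ∎

**Lemma A.8.** *There is an event $\mathcal E$, on which (11) holds, such that every block filter with $h=r$ satisfies*
$$\frac1n\sum_x\mathbb E(\widehat f(x)-f(x))^2\le\frac Cn\sum_z\mathbb E(\mathbf 1_{\mathcal E}\,\mathcal L_z)+\frac Cn,\qquad \mathcal L_z=\Big(\sum_uw_z(u)d_z(u)\Big)^2+\|w_z\|^2\ln n .$$

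*Proof.* By Jensen's inequality, $\sum_x(\widehat f(x)-f(x))^2$ is at most
$$\sum_z\frac1m\sum_{x\in z+B_r}\Big(\sum_uw_z(u)v(x+u)-f(x)\Big)^2.$$
Separate the signal from the noise, at the cost of a factor 2. By Minkowski's inequality, the signal part of the term $z$ is at most $(\sum_uw_z(u)d_z(u))^2$.

For the noise part, regard $z+B_{2r}$ as a torus of side $4r+1$. No wrapping occurs for $x\in z+B_r$ and $u\in B_r$. Let $\widehat\varepsilon_z$ be the unnormalized discrete Fourier transform of $\varepsilon$ on this torus. Parseval's identity gives, for every vector $w$,
$$\sum_{x\in z+B_r}\Big(\sum_uw(u)\varepsilon(x+u)\Big)^2\le\|w\|^2\max|\widehat\varepsilon_z|^2 .$$
With probability at least $1-n^{-3}$, we have $\max|\widehat\varepsilon_z|^2\le Cm\ln n$ for all $z$.

Let $\mathcal E$ be the intersection of this event with that of Lemma A.1. Since $|\widehat f-f|\le1+\max|\varepsilon|$, the complement of $\mathcal E$ contributes at most $C/n$. ∎

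**Proof of Theorem 3.2.** On $\mathcal E$, (11) gives $\phi_z^2\le\frac32d_z^2$ and $d_z^2\le2\phi_z^2+4\rho$. Together with $d_z^2\le A_z$, the second inequality yields
$$\mathcal L_z\le C\mathcal J_{\phi_z}(w_z)\ln n+C\min(\rho,A_z).$$
Since $w_z$ is optimal, we may compare it with the uniform weights on $B_t$, for any $0<t\le r$:
$$\mathcal J_{\phi_z}(w_z)\le\tfrac32\min(\alpha_zt^b,A_z)+\sigma^2/t^2 .$$
Put $\chi=\alpha_zr^{b+p/2}$, so that $A_z=\chi^{2/p}/r$.

- If $\chi\le1$, then $A_z\le\chi/r$, and we take $t=r$.
- If $\chi>1$, we take $t=\sqrt r$. Since $b+p\ge2$, we have $\alpha_zt^b=\chi r^{-(b+p)/2}\le\chi/r$. Also $t^{-2}\le\chi/r$ and $\rho\le C(\chi/r)\ln n$.

In both cases $\mathcal L_z\le C(\chi/r+r^{-2})\ln n$. Lemmas A.7 and A.8 now give
$$R_n(\widehat f)\le C\big(N^{-b}r^{b+p/2-1}+r^{-2}\big)\ln^2n .$$
By (10), both terms in parentheses are of order $n^{-\gamma}$ when $r=\lceil N^\gamma\rceil$. ∎

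### A.4 Proof of Theorem 3.3

**Lower bound.** By Theorem 3.1 we may assume $\gamma_1<\gamma$. Put $H=N^{\gamma_1}$ and $\theta=N^{-b}H^2$. From (10),
$$\theta^{1-p/2}(H/N)^b=H^{-2},\qquad H^{-1}\le\theta=o(1).$$
If $h<H/10$, then $r<H$ by (9), and Lemma A.2 suffices.

Assume $h\ge H/10$, and put $\omega=y_0-2\sigma^2+t_*$. By (8), the unnormalized weight is at least $1/2$ when $D\le2\sigma^2+\omega$. It is at most $n^{-2}$ when $D>2\sigma^2+\omega\ln^2n$.

*Case 1: $\|K\|+\omega\ge\theta/\ln^3n$.* Apply Proposition A.6 with
$$s=\lfloor c_*H/10\rfloor,\qquad\mu^2=c_*\theta/\ln^3n,\qquad q=c'/(\theta H^2),$$
where $c'$ is small. Condition (14) holds because $\mu^pq\le c'(H/N)^b$ and $\mu^2\le c_*(\|K\|+\omega)$. Condition (15) holds because $qn\ge c'n/H^2$ and $\mu s^{2/3}\ge cH^{1/6}/\ln^{3/2}n$. We get $R_n\ge cH^{-2}/\ln^3n$.

*Case 2: $\|K\|+\omega<\theta/\ln^3n$.* Let $Q$ be a square of side $\lfloor c'N/H\rfloor$. Let $f$ vanish outside $Q$, and let its values in $Q$ be independent Bernoulli variables of mean $\theta$.

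The mean number of ones is $\theta|Q|$, which is of order $N^{2-b}\to\infty$. With probability tending to one there are at most $2\theta|Q|$ of them. The left side of (2) is then at most $4(c')^2N^{-b}$ for every $u\ne0$, so $f\in\mathcal F$ for $c'$ small.

Let $z+B_r\subset Q$ and $u\ne0$. The squared differences in $d_z^2(u)$ are Bernoulli variables of mean at least $\theta$, independent within each class. One class has $K$-mass at least $1/2$. Chernoff's bound gives
$$\mathbb P\big(d_z^2(u)<\theta/4\big)\le\exp\Big(-\frac{\theta}{16\max K}\Big)\le\exp\Big(-\frac{\ln^3n}{16}\Big).$$
We may therefore fix $f\in\mathcal F$ with $d_z^2(u)\ge\theta/4$ for all such $z$ and $u$.

On the event (11), these pairs satisfy $D_z(u)-2\sigma^2\ge\theta/8-\rho>\omega\ln^2n$. Hence $w_z(0)\ge1-1/n$. If $x+B_{2r}\subset Q$, it follows that $|\widehat f(x)-v(x)|\le(1+2\max|\varepsilon|)/n$ on this event. The risk at $x$ is thus at least $\sigma^2/2$.

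Since $r\le\sqrt N=o(N/H)$, at least half of the pixels of $Q$ qualify. This gives $R_n\ge cH^{-2}$.

**Upper bound.** Put $\theta=\max(\rho,N^{2\gamma_0-b})=o(1)$ and $a=2\theta/\sigma$. The function (5) satisfies
$$\phi_z\le\frac{[D_z-2\sigma^2]_+}{2\sqrt2\,\sigma}. \tag{16}$$
Work on $\mathcal E$. A shift with positive weight has $D_z\le2\sigma^2+C\theta$, and hence $d_z^2\le C\theta$. The first term of $\mathcal L_z$ is therefore at most
$$C\min(A_z,\theta)\le CA_z^{p/2}\theta^{1-p/2}=C\alpha_zr^b\theta^{1-p/2}.$$
By (11) and (16), a shift with $d_z^2\le\theta$ has unnormalized weight at least $1/2$. By Lemma A.7 there are at least $\min(r^2,(\theta/\alpha_z)^{2/b})$ such shifts, and always at least one. Since $b\le2$,
$$\|w_z\|^2\le1/Z_z\le2(r^{-2}+\alpha_z/\theta).$$
Lemmas A.7 and A.8 give
$$R_n(\widehat f)\le C\big(N^{-b}r^b\theta^{1-p/2}+N^{-b}\theta^{-1}+r^{-2}\big)\ln^2n.$$
The last two terms in parentheses are at most $n^{-\gamma_0}$. By (10), the first is at most $Cn^{-\gamma_0}\ln n$: use $\gamma_0\le\gamma$ if $\theta=\rho$, and $\gamma_0\le\gamma_1$ otherwise. ∎

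### A.5 Proof of Theorem 3.4

**Lower bound.** If $r\le N^{3/8}$, Lemma A.2 suffices because $h\le10r$. Otherwise (9) gives $h\ge N^{3/8}/10$. Put
$$s=\lfloor N^{1/4}/\ln^2n\rfloor,\qquad\ell=\lceil2\sqrt{sN/L}\,\rceil.$$
Let $S$ be the union of $\lfloor N/\ell\rfloor^2$ squares of side $s$, placed on a grid of step $\ell$, and let $f=\mathbf 1_S$. The left side of (2) is at most $4s|u|/\ell^2$, so $f\in\mathcal F$.

Since $\ell/r\to\infty$, each patch and each window meets at most one square. Hence $d_z^2(u)\le2s^2/m\le r^{-2/3}/\ln^4n$. On the event (11), inequality (16) gives $\phi_z\le Cr^{-2/3}/\ln^4n$ for all $z$. Comparing with uniform weights in (4), we obtain
$$Z_z\ge\frac{\sigma^2}{\max_u\phi_z^2(u)+\sigma^2/M}\ge c\min\big(M,\ r^{4/3}\ln^8n\big)=:Z_* .$$
As $cN^{3/4}\le M\le Cr^2$, we have $Z_*\ge M^{2/3}\ln^4n\ge4s^2$.

For $x\in S$, the probability $\mathbb P(v(x)\le0)=\mathbb P(\varepsilon(x)\le-1)$ is a positive constant. Lemma A.4 with $\mu=1$ gives
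$$R_n(\widehat f)\ge c|S|/n\ge cs/N\ge cn^{-3/8}/\ln^2n.$$

**Upper bound.** On $\mathcal E$ the distances $D_z$ are bounded by a constant. Thus (5) and (11) give $\phi_z\le C(d_z^2+\rho)$ and $d_z^2\le C(\phi_z+\rho)$. Compare $w_z$ with the uniform weights on $B_t$, where $t=\min(r,\alpha_z^{-1/2})$. Since $b=1$,
$$\mathcal J_{\phi_z}(w_z)\le C(\alpha_z^2t^2+\rho^2+t^{-2})\le C(\alpha_z+\rho^2).$$
By Jensen's inequality, $(\sum w_zd_z)^2\le\sum w_zd_z^2\le C(\sqrt{\alpha_z}+\rho)$. This quantity is also at most $A_z=r^2\alpha_z^2$. Moreover,
$$\min(r^2\alpha_z^2,\sqrt{\alpha_z})\le r^{2/3}\alpha_z,\qquad\min(r^2\alpha_z^2,\rho)\le r\sqrt\rho\,\alpha_z\le Cr^{2/3}\alpha_z .$$
Therefore $\mathcal L_z\le Cr^{2/3}\alpha_z+C\rho^2\ln n$. Lemmas A.7 and A.8 give
$$R_n(\widehat f)\le C\big(r^{2/3}N^{-1}+r^{-2}\big)\ln^3n,$$
which is at most $Cn^{-3/8}\ln^3n$ for $r=\lceil N^{3/8}\rceil$. ∎
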